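# The Exact Order of the Convergence Threshold of Stationary and Perturbed Multistep Processes for a Class of Nonlinear Implicit Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions $0\in A(u)+W(u,u)$ in Hilbert spaces. Here $A$ is $\mu$-strongly monotone and $L$-Lipschitz, each $W(\cdot,x)$ is maximal monotone, and its resolvent with a given step $\rho$ is $\eta$-Lipschitz in $x$. Put $\tau=\mu/L$. The convergence theorem of Liu, Kang, and Ume for the perturbed three-step process requires $\eta<1-\sqrt{1-\tau^2}$. We allow any number of steps, any coefficients in $[0,1]$, and any $\rho$. As $\tau\to0$, the supremum of the constants $\eta$ for which convergence can be guaranteed on the whole class has the exact order $\tau^{4/3}\log^{1/3}(1/\tau)$. This holds for stationary coefficients with exact resolvents, and for variable coefficients with pointwise perturbed resolvents. The obstruction is nonlinear, since unique solvability and convergence on affine problems both persist for $\eta$ of order $\tau$.

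## 1. Introduction

Convergence theorems for implicit variational inequalities usually restrict the Lipschitz constant $\eta$ with which a projection or resolvent depends on the unknown. Let $\tau=\mu/L$ be the ratio of the strong monotonicity and Lipschitz constants of the single-valued operator. In 1994, Noor and Oettli [11] proved unique solvability of quasivariational inequalities for
$$\eta<1-\sqrt{1-\tau^2}\sim\tau^2/2.\tag{1.1}$$
In 2008, Liu, Kang, and Ume [7] proved convergence and stability of a perturbed three-step process for a much wider class of inclusions. On the class considered below, their hypotheses imply (1.1). The same condition appears in later work on two-step and inertial methods [8, 18]. In 2011, Nesterov and Scrimali [9] solved quasivariational inequalities for $\eta<\tau$ by a different, two-level method. Wachsmuth [17] showed that this range is sharp for unique solvability.

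It is natural to ask whether more steps and better coefficients can carry the process of [7] from order $\tau^2$ to order $\tau$. Rhoades and Şoltuz [14] proved that, for several classes of operators, the multistep process converges exactly when the Mann and Ishikawa processes do. For cohypomonotone and weak Minty problems, however, additional inner steps have enlarged the known convergence ranges [5, 12]. Lower bounds for multi-extrapolation methods are commonly derived from linear problems, as in [3]. By Theorem 3.6 below, linear problems cannot rule out order $\tau$ once the number of steps is unrestricted.

In this paper we show that the threshold is intermediate. For all sufficiently small $\tau$, it lies between
$$\tfrac1{16}\,\tau^{4/3}\log^{1/3}(1/\tau)\qquad\text{and}\qquad 2000\,\tau^{4/3}\log^{1/3}(1/\tau).$$
This is proved for stationary processes with exact resolvents, and for variable coefficients with resolvents perturbed as in [7] (Theorem 4.5). The lower estimate is attained by an explicit stable process. For the upper estimate we show that, when $\rho$ is large enough to admit such $\eta$, a process which passes all linear tests has a spurious fixed point on a uniquely solvable nonlinear problem.

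Spurious fixed points are well known for Runge–Kutta methods [6]. The difficulty here is to produce them within a prescribed operator class, uniformly in the number of steps. We make no attempt to optimize the constants.

## 2. Preliminaries

Fix $0<\mu<L$, and write $\tau=\mu/L$ and $\ell=\log(1/\tau)$. Let $X$ be a real Hilbert space, let $A:X\to X$, and let $W$ assign a possibly empty subset of $X$ to each point of $X\times X$. We seek $u\in X$ with
$$0\in A(u)+W(u,u).\tag{2.1}$$
This is problem (2.1) of [7] with $g=E=I$, $m=M=0$, $f=0$, and $N(x,y)=x$, in the notation used there. We take $H=I$ in the resolvents. Our counterexamples therefore apply to the general problem of [7]. Two familiar instances of (2.1) are the following.

(A) If $W$ does not depend on its second argument, (2.1) is an ordinary variational inclusion.

(B) If $W(\cdot,x)$ is the normal cone operator of a closed convex set $K(x)$, (2.1) is the quasivariational inequality of [8, 9, 11, 18].

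**Definition 2.1.** For $\rho>0$ and $\eta\ge0$, the class $\mathcal P(\rho,\eta)$ consists of all problems $(A,W)$, in all real Hilbert spaces, with the following properties:

(a1) $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ and $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y$;

(a2) each $W(\cdot,x)$ is maximal monotone;

(a3) the resolvents $R_x=(I+\rho W(\cdot,x))^{-1}$ satisfy $\|R_xz-R_yz\|\le\eta\|x-y\|$ for all $x,y,z$.

The *resolvent map* of the problem is $G(x)=R_x(x-\rho Ax)$.

Condition (a3) is [7, (3.8)]. As in that paper, it is imposed only for the given $\rho$.

**Definition 2.2.** A *list* is a vector $b=(b_0,\dots,b_{k-1})\in[0,1]^k$ with $k\ge1$. The associated multistep map is $T_{b,G}(x)=y_k$, where
$$y_0=x,\qquad y_{j+1}=(1-b_j)x+b_jG(y_j),\quad 0\le j<k.\tag{2.2}$$
Its *weights* are $\omega_j=b_j\cdots b_{k-1}$ and $\omega_k=1$; they are nondecreasing in $j$. If $G$ is linear, then $T_{b,G}=p(G)$, where
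$$p(\lambda)=1+(\lambda-1)\sum_{j=0}^{k-1}\omega_j\lambda^{k-1-j}
=\omega_0\lambda^k+\sum_{j=1}^k(\omega_j-\omega_{j-1})\lambda^{k-j}.\tag{2.3}$$

Every nonconstant polynomial with positive coefficients and $p(1)=1$ arises in this way: (2.3) determines the weights, and $b_j=\omega_j/\omega_{j+1}$.

**Lemma 2.3** (see [4]). *A map $R:X\to X$ is the resolvent of a maximal monotone operator if and only if $2R-I$ is nonexpansive. The sum of a maximal monotone operator and an operator satisfying (a1) has exactly one zero.*

**Lemma 2.4** (Kirszbraun–Valentine; see [16]). *A Lipschitz map from a subset of a Hilbert space into that space extends to the whole space with the same Lipschitz constant.*

**Lemma 2.5** (see [13, Theorem 1.6]). *For $0<\nu<1$, the Mittag-Leffler function $E_\nu(z)=\sum_{n\ge0}z^n/\Gamma(1+\nu n)$ is entire, and it is bounded on the set $\nu\pi\le|\arg z|\le\pi$.*

## 3. Existence, convergence, and stability

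We begin with the fixed point formulation and a sufficient condition for solvability.

**Lemma 3.1.** *The solutions of a problem in $\mathcal P(\rho,\eta)$ are the fixed points of $G$. There is exactly one solution if*
$$\eta<\eta_0:=\frac{\rho\mu}{\sqrt{1+\rho^2L^2}}.$$

*Proof.* The first assertion follows from the definition of $R_x$. For $x,y\in X$, put $d=x-y$, $\alpha=\rho(Ax-Ay)$, and $z=d-\alpha$. Lemma 2.3 and (a3) give, for all $x',y'$,
$$\|R_{x'}(x-\rho Ax)-R_{y'}(y-\rho Ay)-z/2\|\le\|z\|/2+\eta\|x'-y'\|.\tag{3.1}$$
Since $\langle\alpha,d\rangle\ge\rho\mu\|d\|^2$, for $t\ge1$ and $d\neq0$ we have
$$\Big\|td-\frac z2\Big\|-\frac{\|z\|}2\ge\frac{\|d+\alpha\|-\|d-\alpha\|}2
=\frac{2\langle\alpha,d\rangle}{\|d+\alpha\|+\|d-\alpha\|}\ge\eta_0\|d\|.\tag{3.2}$$
Let $S(x')$ be the zero of $A+W(\cdot,x')$. Taking $x=S(x')$ and $y=S(y')$ gives $\eta_0\|S(x')-S(y')\|\le\eta\|x'-y'\|$. Thus $S$ is a contraction, and its fixed points are the solutions. $\square$

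**Remark 3.2.** The use of $S$ follows Nesterov and Scrimali [9]. Note that $\eta_0=\tau/\sqrt2$ for $\rho=1/L$, and that $\eta_0\to\tau$ as $\rho\to\infty$.

**Algorithm 3.3.** Let $(A,W)\in\mathcal P(\rho,\eta)$. A *perturbation* is a sequence $(A,W_n)\in\mathcal P(\rho,\eta)$ whose resolvent maps satisfy $G_n(x)\to G(x)$ for every $x$. Given lists $b^{(n)}$ of lengths $k_n$, errors $e_{n,j}\in X$, and $u_0\in X$, define
$$y_{n,0}=u_n,\qquad y_{n,j+1}=(1-b^{(n)}_j)u_n+b^{(n)}_jG_n(y_{n,j})+e_{n,j},\qquad u_{n+1}=y_{n,k_n}.$$
The last entries $a_n$ of the lists are required to satisfy $\sum a_n=\infty$. The *stationary process* is the special case $u_{n+1}=T_{b,G}(u_n)$.

**Remark 3.4.** For $k_n=3$ this is [7, Algorithm 3.3] applied to (2.1), and the pointwise convergence of $G_n$ is [7, (3.10)]. The unperturbed three-step and multistep schemes are those of [10] and [14].

The next theorem gives an explicit list that works well beyond (1.1).

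**Theorem 3.5.** *Put $r=\rho L$, and assume that*
$$r\le2^{-12},\qquad 72r^3\le\tau\log(1/r),\qquad \eta\le\rho\mu/2.\tag{3.3}$$
*Let $n_1=\lceil6r^{-2}\log(1/r)\rceil$ and $n_2=\lfloor\frac13r^{-2}\log(1/r)\rfloor$. Let $b$ consist of $n_1$ entries $1/(1+2r^2)$, then $n_2-1$ entries $1$, and finally the entry $1/2$. Then every problem in $\mathcal P(\rho,\eta)$ has a unique solution $u$, and*
$$\|T_{b,G}(x)-u\|\le(1-r^2/2)\|x-u\|,\qquad\forall x\in X.\tag{3.4}$$
*For every perturbation and every sequence $\{x_n\}$, we have $x_n\to u$ if and only if $\|x_{n+1}-T_{b,G_n}(x_n)\|\to0$. In particular, Algorithm 3.3 with $b^{(n)}=b$ converges strongly to $u$ whenever $e_{n,j}\to0$ for each $j$.*

*Proof.* Lemma 3.1 gives existence and uniqueness. Let $d,\alpha$ be as in its proof, and put $f=d-(Gx-Gy)$. Write $Gx-Gy=v+e$, where $v=R_x(x-\rho Ax)-R_x(y-\rho Ay)$ and $\|e\|\le\eta\|d\|$. Lemma 2.3 gives $\langle v,d-\alpha-v\rangle\ge0$, that is,
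$$\langle f+e,d+\alpha\rangle\ge\|f+e\|^2+\langle\alpha,d\rangle.$$
We have $\|f+e\|^2\ge\frac34\|f\|^2-4\eta^2\|d\|^2$. Also, (3.3) yields
$$\rho\mu-\eta(1+r+4\eta)\ge\rho\mu/3\ge\delta:=6r^2/n_2 .$$
Consequently,
$$\langle f,d+\alpha\rangle\ge\tfrac34\|f\|^2+\delta\|d\|^2,\tag{3.5}$$
$$\|Gx-Gy\|^2\le(1-2\delta)\|d\|^2-\tfrac12\|f\|^2+2\langle f,\alpha\rangle\le(1+2r^2)\|d\|^2.\tag{3.6}$$
In particular, $G$ is $(1+r^2)$-Lipschitz.

To prove (3.4), translate so that $u=0$, and put $\alpha(y)=\rho(Ay-A0)$. Fix $x$. The map $y\mapsto(2r^2x+Gy)/(1+2r^2)$ is a contraction with constant $1-r^2/2$. Its fixed point $z_0$ satisfies
$$z_0-Gz_0=2r^2(x-z_0).$$
Put $z_j=G^jz_0$, $z=z_{n_2}$, $D=\|x-z_0\|$, and $B=(1+r^2)^{n_2}\le r^{-1/3}$. Since $\|z_j-z_{j+1}\|\le2r^2(1+r^2)^jD$, the polygon $x,z_0,\dots,z_{n_2}$ has length at most $2BD$.

Apply (3.5) to the pair $(z_0,0)$, and (3.6) to the pairs $(z_j,0)$. We obtain
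$$\|z_0\|^2\le\|x\|^2-D^2+2\langle x-z_0,\alpha(z_0)\rangle,\tag{3.7}$$
$$\|z_{j+1}\|^2\le\|z_j\|^2-2\delta\|z_j\|^2+2\langle z_j-z_{j+1},\alpha(z_j)\rangle,\qquad 0\le j<n_2.$$
Add these inequalities and replace every $\alpha(z_j)$ by $\alpha(x)$, at a total cost of at most $2r(2BD)^2$. The inner products then telescope. Using $\|z_j\|^2\ge\frac12\|x\|^2-(2BD)^2$, we get
$$\|z\|^2\le(1-6r^2)\|x\|^2+2r\|x\|\|x-z\|-\big[1-(8r+48r^2)B^2\big]D^2.$$
The bracket is at least $1-16r^{1/3}\ge0$. The parallelogram identity now gives
$$\Big\|\frac{x+z}2\Big\|^2\le(1-3r^2)\|x\|^2+r\|x\|\|x-z\|-\frac14\|x-z\|^2\le(1-2r^2)\|x\|^2.$$
By (3.7), $(1-r^2)D^2\le\|x\|^2$, so $D\le2\|x\|$. In (2.2) we have $\|y_{n_1}-z_0\|\le r^3D$ and $T_{b,G}(x)=\frac12(x+G^{n_2}y_{n_1})$. Hence $\|T_{b,G}(x)\|\le(1-r^2+Br^3)\|x\|$, which proves (3.4).

Next, let $v_n$ be the fixed point of $G_n$. Inequality (3.5) for $G_n$ gives $\delta\|u-v_n\|\le(1+r)\|u-G_nu\|\to0$. Applying (3.4) to $G_n$, we find
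$$\|T_{b,G_n}(x)-u\|\le(1-r^2/2)\|x-u\|+2\|v_n-u\|.$$
Both directions of the stability assertion follow. Finally, the maps $G_n$ are $2$-Lipschitz, so in Algorithm 3.3
$$\|u_{n+1}-T_{b,G_n}(u_n)\|\le2^{n_1+n_2}\sum_j\|e_{n,j}\|\to0.\qquad\square$$

For affine resolvent maps, the entire range of Lemma 3.1 can be reached.

**Theorem 3.6.** *If $\eta<\eta_0$, there is a list, depending only on $\mu,L,\rho,\eta$, whose stationary process converges to the solution from every starting point on every problem in $\mathcal P(\rho,\eta)$ with affine $G$.*

*Proof.* Let $\Lambda$ be the linear part of $G$. By (3.1) and (3.2), $\|\Lambda\|\le1+\rho L+\eta$ and
$$\|(tI-\Lambda)d\|\ge(\eta_0-\eta)\|d\|,\qquad t\ge1.$$
By continuation from large $t$, all these operators $tI-\Lambda$ are invertible. Thus the complex spectrum of $\Lambda$ lies in the compact set
$$K=\{\lambda:\ |\lambda|\le1+\rho L+\eta,\ \operatorname{dist}(\lambda,[1,\infty))\ge\eta_0-\eta\}.$$
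Choose $\nu,c\in(0,1)$ such that $|\lambda|\le c$ whenever $\lambda\in K$ and $|\arg\lambda|\le\nu\pi$. All Taylor coefficients of $E_\nu$ are positive, so Lemma 2.5 gives
$$\max_{\lambda\in K}|E_\nu(t\lambda)|\le O(1)+E_\nu(ct)=o(E_\nu(t)),\qquad t\to\infty.$$
Fix a large $t$, truncate the series of $E_\nu(t\lambda)$ far enough, and normalize at $\lambda=1$. This gives a polynomial of the form (2.3) with $\max_K|p|<1$. By the spectral mapping theorem, $p(\Lambda)^n\to0$. $\square$

## 4. Divergence and sharpness

Our examples live in complex Hilbert spaces, regarded as real ones. Put
$$\gamma=\arcsin\tau,\qquad\zeta=1+i\rho Le^{i\gamma},\qquad D_\eta=\{\lambda\in\mathbb C:|\lambda-\zeta/2|\le|\zeta|/2+\eta\}.$$
Call $G:X\to X$ *$\eta$-admissible* if $G-\frac\zeta2I$ is $(|\zeta|/2+\eta)$-Lipschitz. In particular, $\lambda I$ is $\eta$-admissible for $\lambda\in D_\eta$.

**Lemma 4.1.** *Every $\eta$-admissible map is the resolvent map of a problem in $\mathcal P(\rho,\eta)$ with $A=-iLe^{i\gamma}I$.*

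*Proof.* This $A$ satisfies (a1), and $I-\rho A=\zeta I$. Write $G=\frac\zeta2I+(|\zeta|/2+\eta)V$ with $V$ nonexpansive, and set
$$R_x(z)=\tfrac12z+\tfrac12|\zeta|V(z/\zeta)+\eta V(x).$$
Then $2R_x-I$ is nonexpansive, so $W(\cdot,x)=\rho^{-1}(R_x^{-1}-I)$ is maximal monotone. Condition (a3) holds, and $R_x(\zeta x)=G(x)$. $\square$

The next lemma says that a bounded nonnegative sequence which starts abruptly after a gap cannot have a very small Fourier transform on a short arc. The bound does not depend on the length of the sequence.

**Lemma 4.2.** *The following holds for all sufficiently small $s>0$. Let $(m_j)_{j\in\mathbb Z}$ be finitely supported, with $0\le m_j\le16$, $m_0=1$, and $m_j=0$ for $-s^{-2}\le j<0$. Then $\widehat m(\theta)=\sum_jm_je^{ij\theta}$ satisfies*
$$\|\widehat m\|_{L^2(s,2s)}\ge s^{2001}.$$

*Proof.* Put $P=20\log(1/s)$ and
$$v(z)=\frac{i}{z-3/2+i/100},\qquad\Phi(z)=e^{P(v(z)-v(i))}.$$
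The function $\Phi$ is bounded and holomorphic on a neighborhood of the closed upper half-plane, and $\Phi(i)=1$. We have $\operatorname{Re}v(i)>0.3$. For real $\theta$ we have $\operatorname{Re}v(\theta)\le100$, and $\operatorname{Re}v(\theta)\le0.16$ if $|\theta-3/2|\ge1/4$. Thus $|\Phi|\le s^{-2000}$ on $\mathbb R$, and $|\Phi|\le s^2$ on $\mathbb R\setminus(5/4,7/4)$.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$, supported in $(1,2)$ and equal to $1$ on $[5/4,7/4]$. Define
$$f_1(x)=\int_{\mathbb R}\frac{\vartheta(\theta)\Phi(\theta)e^{ix\theta}}{\pi(1+\theta^2)}\,d\theta,\qquad
f_2(x)=\int_{\mathbb R}\frac{(1-\vartheta(\theta))\Phi(\theta)e^{ix\theta}}{\pi(1+\theta^2)}\,d\theta.$$
The Poisson formula at $i$ gives $f_1(x)+f_2(x)=e^{-x}$ for $x\ge0$. Since $|\Phi^{(n)}|\le C_nP^n|\Phi|$ on $\mathbb R$, integration by parts gives, with an absolute constant $C$,
$$|f_2(x)|\le\frac{CP^2s^2}{1+x^2},\qquad|f_1(x)|\le\frac{CP^{2003}s^{-2000}}{|x|^{2003}}.$$
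Therefore $\sum_{j\ge0}|f_2(sj)|$ and $\sum_{j<-s^{-2}}|f_1(sj)|$ are both $O(P^{2003}s)=o(1)$. It follows that
$$\operatorname{Re}\sum_jm_jf_1(sj)\ge\sum_{j\ge0}m_je^{-sj}-o(1)\ge\tfrac12 .$$
The left side is at most
$$s^{-2000}\int_1^2|\widehat m(s\theta)|\,d\theta\le s^{-2000-1/2}\|\widehat m\|_{L^2(s,2s)}.$$
The assertion follows for small $s$. $\square$

From now on, put
$$s=1000(\tau\ell)^{1/3}.$$

The main construction rests on the following idea. A list which passes the linear tests must contain a long stretch of nearly constant weights. During that stretch a scalar coordinate rises and excites a family of expanding linear modes. Lemma 4.2 prevents this excitation from cancelling. The amplified modes then reset the scalar at the last step, which returns the process to its starting point.

**Lemma 4.3.** *There is an absolute constant $\tau_0>0$ with the following property. Let $\tau\le\tau_0$, $\rho L\ge2s$, and $0\le\beta\le\tau^2$. For every list $b$, with last entry $a$ and polynomial $p$, at least one of the following statements holds:*

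*(b1) $\operatorname{Re}p(\lambda)\ge1+a\beta$ for some $\lambda\in D_{\tau^2}$;*

*(b2) there are a $\tau^2$-admissible map $G$ on a finite-dimensional space, a fixed point $u$ of $G$, and a point $x$ with $\|x\|>\|u\|$ and $T_{b,G}(x)=(1+a\beta)x$.*

*Proof.* Suppose that (b1) fails. Then $a>0$. Deleting the last zero entry of $b$, together with all earlier entries, does not change $T_{b,G}$. We may therefore assume that all entries are positive. Put
$$M=2\lceil25\ell/s^2\rceil,\qquad\kappa=\frac1{4M},\qquad\varepsilon=\frac1{200M}.$$
All estimates below hold for small $\tau$, uniformly in $b,k,\rho,\beta$. We have $\tau=o(s)$ and
$$s^2M\ge50\ell,\qquad\tau M\le10^{-7}s,\qquad6\tau\le\varepsilon\le s^2/4.\tag{4.1}$$

*Step 1. Available multipliers.* A point $\lambda=|\lambda|e^{i\theta}$ lies in $D_0$ if
$$|\lambda|\le\cos\theta+\rho L\sin(\theta-\gamma).\tag{4.2}$$
We use
$$\lambda_0=(1-\kappa)e^{i\gamma},\qquad\lambda_1=1+\tau(s+2i),\qquad\lambda(\theta)=e^{s^2+i\theta}\quad(s\le\theta\le2s).$$
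The segment $[0,\lambda_0]$ lies in $D_0$ because $1-\kappa\le\cos\gamma$. For the other points it suffices to check (4.2) at $\rho L=2s$. For $\lambda_1$, its two sides are $1+(1+o(1))\tau s$ and $1+(2+o(1))\tau s$. For $\lambda(\theta)$, the right side is at least $1+(3/2-o(1))s^2$. Hence all these points lie in $D_0$.

The function $F=(1+a\beta-p)/a$ has positive real part on $D_{\tau^2}$, and $F(0)=1+\beta$. Let $\varrho$ be the radius of $D_{\tau^2}$, and let $d$ be the pseudohyperbolic distance in that disc between $0$ and a point $\lambda\in D_0$. Then
$$\frac1{1-d^2}=1+\frac{\varrho^2|\lambda|^2}{(\varrho^2-|\lambda-\zeta/2|^2)(\varrho^2-|\zeta/2|^2)}\le1+\frac{|\lambda|^2}{\tau^4}.$$
The Schwarz–Pick lemma gives $|F(\lambda)|\le F(0)(1+d)/(1-d)\le4F(0)/(1-d^2)$. Thus
$$0<|1+a\beta-p(\lambda(\theta))|\le a\tau^{-5},\qquad s\le\theta\le2s.\tag{4.3}$$

*Step 2. A stretch of nearly constant weights.* Put $q_n=\omega_{k-1-n}$ and $Q(\lambda)=\sum_{n=0}^{k-1}q_n\lambda^n$, so that $p=1+(\lambda-1)Q$. The numbers $q_n$ are nonincreasing, and $q_0=a\le Q(1)$.

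Suppose that $q_ne^{\varepsilon n}\le2Q(1)/M$ whenever $M\le n<k$. Since $|\lambda_1^n-1|\le3\tau ne^{3\tau n}$, (4.1) gives
$$\frac{|Q(\lambda_1)-Q(1)|}{Q(1)}\le4\tau M+\frac{6\tau}M\sum_{n\ge0}ne^{-\varepsilon n/2}\le10^6\tau M\le\frac s{10}.$$
Then $\operatorname{Re}p(\lambda_1)\ge1+0.7\,\tau sQ(1)\ge1+a\beta$, a contradiction.

Hence the maximum of $q_ne^{\varepsilon n}$ over $M\le n<k$ exists and exceeds $2Q(1)/M$. Let it be attained at $N$. Since $q_N\le Q(1)/M$, we have $e^{\varepsilon N}>2$, and so $N>100M$. Put $j_0=k-1-N$ and $j_1=j_0+12M$. Then
$$\begin{aligned}
\omega_{j_0}\le\omega_j&\le1.07\,\omega_{j_0},&&j_0\le j\le j_0+13M,\\
\omega_j&\le Me^{\varepsilon(j-j_0)}\omega_{j_0},&&j_0\le j\le k-1.
\end{aligned}\tag{4.4}$$
For $k-1-j\ge M$, these bounds follow from the maximality of $N$. For the remaining $j$, use $\omega_j\le Q(1)<\frac12Me^{\varepsilon N}\omega_{j_0}$ and $e^{\varepsilon M}<2$.

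*Step 3. The excitation does not cancel.* Let $\mathcal H=L^2((s,2s)\times(0,1);\mathbb C)$, with variables $(\theta,\xi)$. Let $\Lambda$ be multiplication by $\lambda(\theta)$. For complex $t$ with $|t|\le1$, define $h(t)\in\mathcal H$ by
$$h(t)(\theta,\xi)=(|t|-\xi)_+.$$
Then $h$ is $1$-Lipschitz and $\|h(t)\|\le1$. Consider the compact convex set
$$\mathcal C=\{\chi\in[0,1]^k:\ \chi_j=1\text{ for }j_0\le j<j_1,\ \chi_{k-1}=0\}.$$
For $\chi\in\mathcal C$, define
$$t_0=0,\qquad t_{j+1}=b_j\chi_j(\lambda_0t_j+\kappa),\qquad Y=\sum_{j=0}^{k-1}\omega_j\Lambda^{k-1-j}h(t_j).$$
Here $|t_j|\le1$ by induction, and $t_k=0$. We claim that
$$\|Y\|\ge a\tau^{-10},\qquad\forall\chi\in\mathcal C.\tag{4.5}$$

Solve the recursion between $j_0$ and $j_1$, and take real parts. By (4.4),
$$|t_{j_1}|\ge\frac{(1-e^{-3})\cos(12\gamma M)}{1.07}-e^{-3}>\frac34.$$
Put $g_j=\omega_je^{s^2(k-1-j)}$. Using (4.4) at $j=k-1$, we obtain
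$$g_{j_1}\ge aM^{-1}e^{s^2(N-12M)-\varepsilon N}\ge aM^{-1}e^{s^2N/2}\ge aM^{-1}\tau^{-2500}.$$
Let $J$ maximize $g_j(|t_j|-\frac12)_+^2$ over $0\le j<k$, and put $\sigma=|t_J|-\frac12>0$. Then
$$g_J\sigma^2\ge g_{j_1}/16,\qquad g_j\le4g_J\ \text{ whenever }\ |t_j|\ge\tfrac12+\tfrac\sigma2.\tag{4.6}$$

For $0\le j\le J$, the recursion gives $|t_J|\le(\omega_j/\omega_J)|t_j|+\kappa(J-j)$. Taking $j=0$ shows that $J>2M$. For $J-M\le j\le J$, the same inequality shows that $\omega_j\ge\omega_J/4$, and hence
$$g_j\ge\tfrac14e^{s^2(J-j)}g_J.\tag{4.7}$$
By (4.6) and (4.7), $|t_j|<\frac12+\frac\sigma2$ for $J-M\le j\le J-M/2$.

The interval $(\frac12+\frac\sigma2,\frac12+\sigma)$ contains an open subinterval of length $\sigma/(4M)$ that avoids the $M$ numbers $|t_j|$, $J-M\le j<J$. Choose a smooth $\phi:\mathbb R\to[0,1]$ which equals $0$ to the left of this subinterval and $1$ to its right, with $|\phi''|\le CM^2/\sigma^2$ for an absolute constant $C$. Put $m_j=g_j\phi(|t_j|)$ for $0\le j<k$, and $m_j=0$ otherwise.

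Let $J_0$ be the first index in $[J-M,J]$ with $m_{J_0}\ne0$. Then $J_0>J-M/2$ and $\phi(|t_{J_0}|)=1$. Thus $m_{J_0}\ge g_J/4$ by (4.7), while $m_j\le4g_J$ for every $j$ by (4.6). Since $M/2\ge s^{-2}$, Lemma 4.2 applies to the sequence $m_{J_0+j}/m_{J_0}$.

By Taylor's formula, $\phi(|t|)=\int_0^1(|t|-\xi)_+\phi''(\xi)\,d\xi$. Therefore
$$\int_0^1Y(\theta,\xi)\phi''(\xi)\,d\xi=\sum_jm_je^{i(k-1-j)\theta}.$$
The Cauchy–Schwarz inequality and Lemma 4.2 now give
$$\|Y\|\ge\frac{s^{2001}g_J\sigma^2}{4CM^2}\ge\frac{a\,s^{2001}\tau^{-2500}}{64CM^3}.$$
Since $s\ge\tau$ and $M\le1/\tau$, this proves (4.5).

*Step 4. Closing the trajectory.* For $\chi\in\mathcal C$, put
$$w=\tau^2\big((1+a\beta)I-p(\Lambda)\big)^{-1}Y,\qquad\Theta=\|w\|.$$
By (4.3) and (4.5), $\Theta\ge\tau^{-3}$. Define
$$w_0=w,\qquad w_{j+1}=(1-b_j)w+b_j\big(\Lambda w_j+\tau^2h(t_j)\big).\tag{4.8}$$
Then $w_k=p(\Lambda)w+\tau^2Y=(1+a\beta)w$. Consequently $\Lambda w_{k-1}+\tau^2h(t_{k-1})=(1+\beta)w$, and
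$$\Theta/2\le\|w_{k-1}\|\le2\Theta.\tag{4.9}$$
Since $\|\Lambda v\|=e^{s^2}\|v\|$, multiplying (4.8) by $\omega_{j+1}$ gives
$$e^{s^2}\omega_j\|w_j\|\le\omega_{j+1}\|w_{j+1}\|+(\omega_{j+1}-\omega_j+\tau^3\omega_{j+1})\Theta.$$
Iterating up to the index $k-1$, we find
$$\frac{\omega_j\|w_j\|}\Theta\le2e^{-s^2(k-1-j)}\omega_{k-1}+\sum_{n=j+1}^{k-1}e^{-s^2(n-j)}(\omega_n-\omega_{n-1}+\tau^3\omega_n).$$
Let $j_0\le j<j_1$. By (4.4), the summands with $n\le j+M$ contribute at most $(0.07+o(1))\omega_{j_0}$. All the other terms together contribute at most
$$5M\omega_{j_0}\sum_{n>M}e^{-s^2n/2}=o(1)\,\omega_{j_0}.$$
Hence
$$\|w_j\|\le\Theta/4,\qquad j_0\le j<j_1.\tag{4.10}$$

Let $\psi$ equal $1$ on $[0,\frac14]$, equal $0$ on $[\frac12,\infty)$, and be affine in between. By (4.9) and (4.10), the continuous map
$$\chi\mapsto\big(\psi(\|w_j\|/\Theta)\big)_{0\le j<k}$$
sends $\mathcal C$ into itself. Brouwer's theorem gives a fixed point $\chi$. We fix this $\chi$ and the corresponding $t_j,w_j,\Theta$.

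*Step 5. The map.* For $|t|\le1$ and $v\in\mathcal H$, set
$$G(t,v)=\big(\psi(\|v\|/\Theta)(\lambda_0t+\kappa),\ \Lambda v+\tau^2h(t)\big).$$
Starting from $x=(0,w)$, recursion (2.2) produces exactly $y_j=(t_j,w_j)$. Thus $T_{b,G}(x)=(1+a\beta)x$.

Put $t^*=\kappa/(1-\lambda_0)$ and $v^*=\tau^2(I-\Lambda)^{-1}h(t^*)$. Then $|t^*|\le1$ and $\|v^*\|\le2\tau^2/s\le1$. Hence $u=(t^*,v^*)$ is a fixed point of $G$, and $\|u\|\le2<\|x\|$.

For two points $y=(t,v)$ and $y'=(t',v')$, we have
$$Gy-Gy'=\big(\psi(\|v\|/\Theta)\lambda_0(t-t'),\ \Lambda(v-v')\big)+e,$$
where
$$\|e\|^2\le(4/\Theta)^2\|v-v'\|^2+\tau^4|t-t'|^2\le\tau^4\|y-y'\|^2.$$
All multipliers in the first term lie in $D_0$, by Step 1. So $G-\frac\zeta2I$ is $(|\zeta|/2+\tau^2)$-Lipschitz. Restrict this map to $\{u,y_0,\dots,y_{k-1}\}$, and extend it by Lemma 2.4 to the complex span of these points and their images. This proves (b2). $\square$

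**Theorem 4.4.** *Let $\tau$ be sufficiently small, and let $\rho L\ge2000(\tau\ell)^{1/3}$. Then every problem in $\mathcal P(\rho,\tau^2)$ has a unique solution, and the following statements hold.*

*(c1) For every list $b$, of any length, there are a finite-dimensional problem in $\mathcal P(\rho,\tau^2)$, with solution $u$, and a starting point for which the stationary process satisfies $\|u_n-u\|\ge\|u_0-u\|>0$ for all $n$.*

*(c2) For every sequence of lists with $\sum a_n=\infty$, there are a problem in $\mathcal P(\rho,\tau^2)$ on a separable Hilbert space, a perturbation, and a starting point for which Algorithm 3.3 without errors is unbounded.*

*Proof.* Since $\eta_0\ge2s\tau/\sqrt{1+4s^2}>\tau^2$, Lemma 3.1 gives unique solvability. By Lemma 4.1, it suffices to construct $\tau^2$-admissible maps.

For (c1), apply Lemma 4.3 with $\beta=0$. In case (b1), take $G=\lambda I$ on $\mathbb C$ and $u_0=1$. In case (b2), take $u_0=x$; then $u_n=x\ne u$ for all $n$.

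For (c2), apply Lemma 4.3 with $\beta=\tau^2$. In case (b2), the inequality $\|x\|>\|u\|$ gives $\operatorname{Re}\langle x,x-u\rangle\ge\frac12\|x-u\|^2$. Thus both cases supply a finite-dimensional admissible map $G'$, a fixed point $u$, and a point $x\ne u$ such that
$$\|T_{b,G'}(x)-u\|\ge(1+a\tau^2/2)\|x-u\|.\tag{4.11}$$
Admissibility is preserved by orthogonal direct sums, and by conjugation with translations, dilations, and unitary maps. Therefore, in a separable infinite-dimensional complex Hilbert space, (4.11) can be arranged with $u=0$ and with any prescribed $x\ne0$.

Let $X=\bigoplus_{m\ge1}X_m$ be an orthogonal sum of such spaces. Choose $\lambda_*\in D_0$ which is not a zero of any of the polynomials (2.3) of the given lists, and put $G=\lambda_*I$. Let every component of $u_0$ be nonzero.

We define $G_n$ recursively. At each time $n$ one block $X_m$ is *active*, beginning with $m=1$. On the other blocks, put $G_n=\lambda_*I$; their components then remain nonzero. On the active block, use (4.11) for the list $b^{(n)}$, with $u=0$ and with $x$ equal to the current component of $u_n$.

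Since $\sum a_n=\infty$, the norm of this component exceeds $m$ after finitely many iterations. At that time we make $X_{m+1}$ active. Hence $\{u_n\}$ is unbounded, and the active index $m(n)$ tends to infinity. For each $y=(y^{(m)})\in X$,
$$\|G_ny-Gy\|\le(|\zeta|+\tau^2)\|y^{(m(n))}\|\to0.$$
Thus $\{G_n\}$ defines a perturbation. $\square$

We can now determine the thresholds. Let $\eta_{\rm st}(\tau)$ be the supremum of those $\eta$ for which some $\rho>0$ and some list make the stationary process converge to a solution, for every problem in $\mathcal P(\rho,\eta)$ and every starting point. Define $\eta_{\rm pe}(\tau)$ in the same way for Algorithm 3.3 without errors, allowing any sequence of lists with $\sum a_n=\infty$ and requiring convergence under every perturbation. By scaling, both numbers depend on $\mu$ and $L$ only through $\tau$.

**Theorem 4.5.** *For all sufficiently small $\tau$, both $\eta_{\rm st}(\tau)$ and $\eta_{\rm pe}(\tau)$ lie in the interval*
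$$\Big[\tfrac1{16}\,\tau^{4/3}\log^{1/3}(1/\tau),\ \ 2000\,\tau^{4/3}\log^{1/3}(1/\tau)\Big].$$

*Proof.* Take $r=\rho L=\frac18(\tau\ell)^{1/3}$ and $\eta=r\tau/2$. For small $\tau$ we have $r\le2^{-12}$ and $\log(1/r)\ge\ell/4$, so (3.3) holds. Theorem 3.5 gives the lower bound.

Now let $\eta\ge2s\tau$, and let $\rho>0$ be arbitrary. If $\rho L\ge2s$, Theorem 4.4 applies, because $\mathcal P(\rho,\tau^2)\subset\mathcal P(\rho,\eta)$.

If $\rho L<2s$, then $\eta>\rho\mu$. Since $1-\rho\mu=\operatorname{Re}\zeta\in D_0$, we have $1\in D_\eta$. Thus $G(x)=x+1$ is $\eta$-admissible on $\mathbb C$, and the corresponding problem has no solution. This proves the upper bound. $\square$

**Remark 4.6.** For problem (2.1), Theorem 3.5 enlarges the range (1.1) of [7, Theorem 3.5] by a factor of order $\tau^{-2/3}\log^{1/3}(1/\tau)$, at the price of more steps. It retains perturbations, errors, and stability. Theorem 4.5 shows that no choice of lengths and coefficients in the perturbed process can gain more than a further constant factor.

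**Remark 4.7.** The first stage of the list in Theorem 3.5 is the inexact proximal step used in [2, 12]. Its final averaging is that of the Lookahead method discussed in [12]. Theorem 3.6 rests on classical Mittag-Leffler summation. The discs $D_\eta$ are in the spirit of scaled relative graphs [15], and the function $\Phi$ in Lemma 4.2 is a Carleman quenching function [1].

**Remark 4.8.** Two cases are not settled here. First, our counterexample for variable coefficients uses perturbed resolvents, so variable coefficients with $W_n=W$ remain open. Second, our examples use general maximal monotone operators satisfying (a3) at one value of $\rho$. We claim no upper bound for the normal cone case (B).
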